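# PPCP with Retracing: Near-Optimality without the No-Reuse Condition

Claude

*Autonomous unpublished manuscript*

## 1 Notations and Assumptions

This section fixes the model and describes the results. Our starting point is the PPCP planner of Likhachev and Stentz [1, 2]. Their main result [1, Theorems 8 and 9] says that PPCP terminates, and that its policy is optimal if some optimal policy never uses a hidden variable twice on one run. We call this the *no-reuse condition*. It fails as soon as the agent needs to walk back through a door that it found open. For navigation problems we remove the condition at the price of a factor $1+\varepsilon$. We also replace termination by a time bound that is polynomial whenever the number of blockages met is bounded.

**Perfect sensing and independence.** There is a finite set $S$ of observable states, containing $s_{\rm start}\ne s_{\rm goal}$, and a finite set of independent hidden variables. Each variable has finitely many values, all of positive probability, and one value is *preferred*. A *world* is an assignment to all the variables. An action $a$ is controlled by at most one variable $h(a)$, whose value determines its outcome and cost. Executing $a$ *tests* $h(a)$, that is, reveals its value.

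A *policy* is a deterministic rule that reaches the goal in every world. We write $C_\rho$ for the cost of a policy $\rho$, and $w^*$ for the minimum expected cost, which is assumed finite. States, actions and rational data are listed explicitly, and $n$ is the length of the input.

**General problems.** These are the problems of [1]. Costs are positive, and preferences are *clear*: whenever $h(a)$ is unknown, the preferred outcome of $a$ minimizes the immediate cost plus the optimal expected cost from the resulting belief state.

**Navigation problems.** Here $S$ is the vertex set of an undirected graph with positive edge lengths. Each variable $h$ is attached to its own edge or its own vertex, and a vertex with a variable is called a *cell*. The variable is *blocked* with probability $q_h$, and otherwise *open*, which is preferred. The start is not a cell, and edges incident to a cell carry no variable. Cells have degree at most $\Delta$, where $\Delta\ge3$; other degrees are arbitrary. There are two kinds of actions.

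- A *move* from $x$ along an edge $xy$ is controlled by the variable of that edge or of $y$, if there is one. Its nominal cost $c(a)$ is the length of the edge.
- A *look* may be offered at an endpoint of an edge with a variable. It tests that variable without moving, and has nominal cost $c(a)\ge0$.

An action *succeeds* at cost $c(a)$ unless its variable is blocked. In that case it *fails*: the agent stays in place and pays $c^-(a)$, where $c(a)\le c^-(a)\le2c(a)$. This class includes robot navigation on a grid with unknown cells. With free looks it includes the stochastic Canadian Traveller Problem [3].

The *mass* of a set of variables is the sum of their $q_h$. We put $q(a)=q_{h(a)}$, and $q(a)=0$ if $a$ has no variable.

**The number of blockages.** Let $H$ be a partial assignment. Draw a world conditioned on $H$, run $\rho$ from the start without telling it $H$, and count the variables outside $H$ that it finds blocked. Let $\kappa(\rho)$ be the maximum over $H$ of the expected count. A bound on $\kappa$ limits neither how many variables $\rho$ tests, nor how many it remembers, nor how often it reuses them.

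**Results.** The main result is Theorem 2. For every navigation problem, integer $k\ge1$ and $\varepsilon\in(0,1]$, the planner below has expected cost at most
$$(1+\varepsilon)\,E[C_\rho]\quad\text{for every policy $\rho$ with $\kappa(\rho)\le k$},$$
and runs in time $n^{(k\Delta)^{O(1)}2^{O(1/\varepsilon)}}$. In particular, the Canadian Traveller Problem on arbitrary undirected graphs has a polynomial-time approximation scheme when the expected number of blocked edges is bounded. The exponent is very large, so this is a theoretical guarantee.

Two simpler results concern general problems. Theorem 3 gives exact optimality under a weakening of the no-reuse condition. Theorem 4 shows that Theorem 2 cannot hold for all general problems unless NP $\subseteq$ BPP.

**Earlier work.** PPCP gains its speed by forgetting preferred outcomes, so that a forgotten variable is drawn again when it is next used. We keep this idea, but on its own it can lose an unbounded factor. Join the start to the goal by a certain edge of length $L>3$, and also by a path of $\ell$ edges. Give each path edge length $1/\ell$ and blocking probability $1/(\ell L)$. Trying the path and turning back on failure costs at most $3$ in expectation, and every policy has $\kappa\le1$. Now consider a planner that remembers at most $\ell-2$ open variables. It predicts that a failure at the last edge traps the agent with positive probability. Its value is therefore at least $L$, and so is the bound $w^u$ of [1, Theorem 8].

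Fast-PPCP [4] trades a bounded loss in quality for fewer searches. The Canadian Traveller Problem is PSPACE-complete [5]. Efficient exact algorithms are known for special graphs, such as directed acyclic graphs and disjoint paths [6]; see also [7]. Planning for a bounded number of exceptional outcomes appears in [8, 9, 10], for models in which outcomes are not tied to persistent hidden variables. We know of no earlier polynomial-time $(1+\varepsilon)$-guarantee in the setting of Theorem 2.

Restarting at randomly shifted geometric scales (Section A.2) is adapted from Sitters [11]. The main new ingredient is the simulation in Section A.1.2. It shows that a number of landmarks independent of $n$ can stand in for the memory of arbitrarily many open variables.

## A Appendix: The Proofs

Sections A.1 and A.2 concern navigation problems. The following parameters do not depend on $n$:
$$J=\lceil14/\varepsilon\rceil,\qquad \eta=\frac{2^{-J}}{150},\qquad K=\frac k\eta,\qquad U=\frac{36\Delta K^3}{\eta},$$
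$$\delta=\frac{\eta^2}{U^3},\qquad T=\frac{4U}{\delta},\qquad \theta=\frac{\eta}{UT^2},\qquad M=\frac{40U}{\theta}.$$
Note that $\theta<\delta$ and $M=(k\Delta)^{O(1)}2^{O(1/\varepsilon)}$.

For a scale $D>0$ we define a finite decision process, called the *model*. It has a clock whose tick is worth $\gamma=\delta D/(Un)$ and whose largest reading is $\tau_{\max}=3D/\gamma$. A model state is $X=(s,F,N,\tau)$, where

- $s$ is the position and $\tau\in\{0,\dots,\tau_{\max}\}$ is the clock reading;
- $F$ is a set of at most $M$ variables that have failed;
- $N$ is a set of at most $M$ *notes*. A note is either a variable found open, or a *stamp* $(x,t)$ recording that the agent was at $x$ when the clock read $t$.

The initial state is $X_0=(s_{\rm start},\emptyset,\{(s_{\rm start},0)\},0)$. The process ends at the goal. Elsewhere the following *steps* are available.

1. **An action** $a$ at $s$ with $h(a)\notin F$. It succeeds for certain if it has no variable or if $h(a)\in N$. Otherwise it is *risky*: it is allowed only if $|F|<M$, and it fails with probability $q(a)$, independently of the past. Failure costs $c^-(a)$, adds $h(a)$ to $F$ and changes nothing else. Success costs $c(a)$, updates the position and advances the clock by $\lfloor c(a)/\gamma\rfloor+1$.
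2. **A jump** using two stamps $(s,t),(y,t')\in N$ with $t\ne t'$. It takes the agent to $y$ for certain, costs $\gamma|t-t'|$ and advances the clock by $|t-t'|$.
3. **Quitting**, which ends the process at cost $5D$.

An action or jump is allowed only if the clock is at most $\tau_{\max}$ after its success. As part of such a step, the planner chooses the at most $M$ notes to be held after success. They are chosen from $N$, the stamp of the new position and reading, and the variable of the action, if any.

Let $V(X)$ be the least expected cost from $X$ in the model. Every action or jump increases $\tau+|F|$, so $V$ can be computed by backward induction. We use this in place of the pivot-driven searches of [1].

```
1 procedure ComputePolicy(D)
2 for every model state X = (s,F,N,τ), by decreasing τ + |F|
3   if s is the goal then V(X) = 0
4   else V(X) = min over allowed steps of E[cost + V(next state)],
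          where quitting has value 5D
5        best(X) = a step attaining this minimum
```
Figure 1: ComputePolicy function

The agent logs its real walk during each stage. It carries out a jump by retracing, forward or backward, the part of the log between the two stamps. Below, $c_{\min}$ is the least edge length in the input.

```
1 procedure Main()
2 draw i uniformly from {0,...,J-1}
3 for stage j = 1,2,...
4   D_j = (c_min / J) * 2^(Jj - i)
5   delete the edges and cells known to be blocked;
    remove all known variables and the looks at them
6   ComputePolicy(D_j); X = X_0
7   while the agent is not at the goal and best(X) is not quitting
8     carry out best(X); update X according to the observed outcome
9   if the agent is at the goal then stop
10  retrace the walk of this stage back to the start
```
Figure 2: Main function

If a walk prescribed below meets the goal early, the run stops there. This only lowers its cost, and we do not mention it again.

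### A.1 ComputePolicy Function

We consider one stage, with scale $D$, in a problem whose variables are all unknown. Line 5 of Figure 2 ensures this.

#### A.1.1 Low-level Correctness

**Lemma 1** *Suppose that $best(X)$ is an action or a jump whose success costs $c$ and leads to $X^b$. Then $V(X)\ge c+V(X^b)$.*

**Proof:** If $F\subseteq F'$, every step allowed at $(s,F',N,\tau)$ is allowed at $(s,F,N,\tau)$. Its costs and probabilities are the same, and the inclusion persists in corresponding successors. By backward induction, $V$ is nondecreasing in $F$.

The lemma is an equality unless the step is risky. If it is risky, let $X^-$ be the state after failure. Then $V(X^-)\ge V(X)$, and with $q=q(a)<1$,
$$V(X)=(1-q)\big(c+V(X^b)\big)+q\big(c^-(a)+V(X^-)\big)\ge(1-q)\big(c+V(X^b)\big)+qV(X).$$
Rearranging proves the claim. ■

This is the inequality that [1] enforces through the maximum in its optimistic $Q$-values. It makes forgetting safe, as the next lemma shows.

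**Lemma 2** *Let $A$ be the real cost of the stage, including the walk back to the start. Then $E[A]+2D\cdot P(\text{the stage quits})\le V(X_0)$.*

**Proof:** Between any two readings $t<t'$ that occur, the agent makes at most $t'-t$ successful moves, of total length at most $\gamma(t'-t)$. This follows by induction on the steps. All edges and cells in the log are open, so any part of the log can be retraced in either direction. Hence a real jump succeeds and costs no more than in the model, and the walk back costs at most $3D$.

Consider the cost paid so far plus $V(X)$. We claim that no step increases its expectation, given the real history. For a step that is not risky, this is clear. For a risky action with an untested variable, the real probabilities are those of the model, and the equation for $V$ applies. If the variable of a risky action was tested earlier, then it is open, because it is not in $F$. The action succeeds, and Lemma 1 applies.

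The number of steps is bounded. At the end, either $V=0$ and the agent is at the goal, or $V=5D$, which is at least $2D$ plus the cost of walking back. ■

**Lemma 3** *ComputePolicy takes time $n^{O(M\log M)}$ times a polynomial in the bit length of $D$.*

**Proof:** We have $\tau_{\max}=3Un/\delta\le Mn$. So there are $(nM)^{O(M)}$ states, each with $(nM)^{O(1)}2^M$ steps. The recursion has depth at most $\tau_{\max}+M+1$. The values therefore have a common denominator whose bit length is polynomial in $n$, $M$ and the bit length of $D$. ■

It remains to bound $V(X_0)$ from above. Until the end of Section A.1.2, **we rescale costs so that $D=1$**.

A *strategy* is a deterministic rule for the real problem that may also quit. Its *loss* is its cost, plus $5$ if it quits. It is *reduced* if it never attempts an action whose variable it has found blocked, and never looks at a variable that it has already tested.

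**Lemma 4** *Suppose that a policy $\rho$ finds at most $k$ blocked variables in expectation. Then there is a reduced strategy $\rho_1$ with expected loss at most*
$$E[\min(C_\rho,1)]+6P(C_\rho>1)+10\eta .$$
*Every run of $\rho_1$ has nominal cost at most $1$, has at most $K$ failures, and tests a set of variables of mass at most $K$.*

**Proof:** The actions forbidden to a reduced strategy neither move the agent nor reveal anything. Omitting them can only lower $C_\rho$ and the stated bound, so assume that $\rho$ is reduced. Follow $\rho$, but quit

- (i) before an action $a$, if the cost paid so far plus $c(a)$ exceeds $1$;
- (ii) before an action that would raise the tested mass above $K$;
- (iii) after the $K$th failure.

The bounds on runs follow. Since $c^-\le2c$, the cost paid is at most $\min(C_\rho,2)\le\min(C_\rho,1)+\mathbf 1[C_\rho>1]$. Since $c^-\ge c$, case (i) implies $C_\rho>1$.

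Whether $\rho$ tests $h$ is independent of the value of $h$. So the expected tested mass equals the expected number of failures, which is at most $k$. By Markov's inequality, each of (ii) and (iii) has probability at most $k/K=\eta$. ■

We will twice cut the runs of a strategy into *segments*. Fix a threshold $\alpha$, and give each action a nonnegative weight, which may depend on the history. At the start, and whenever a segment ends, consider the actions that the strategy would take if they all succeeded. The next segment is their longest prefix of weight at most $\alpha$, and is called *small*. If that prefix is empty, the segment is the first action alone, and is called *large*.

Execution of a segment ends after its last action or its first failure. The word "segment" always means the whole planned sequence, which is determined by the history at its beginning. A run of weight at most $W$ with at most $f$ failures has at most
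$$2W/\alpha+f+1\tag{1}$$
segments. Indeed, take a segment that has no failure and is not the last. Together with the next action it weighs more than $\alpha$, and this counts each action at most twice.

**Lemma 5** *There is a reduced strategy $\sigma$ whose expected loss exceeds that of $\rho_1$ by at most $31\eta$, and each of whose runs satisfies the following.*

- *Its nominal cost is at most $2$.*
- *It has at most $Un$ actions and at most $U$ failures.*
- *Each variable controls at most $U$ of its actions.*
- *The sum of $q(a)$ over its actions, with repetitions, is at most $U$.*

**Proof:** Cut $\rho_1$ at threshold $\alpha=\eta/K$. The weight of $a$ is $c(a)$, plus $q(a)$ if $a$ is the first test of its variable. By (1), a run has at most $T_1=6K/\alpha$ segments. A variable of a segment is *new* if $\rho_1$ has not tested it before the segment.

We reorder a segment $B$ as follows. Of each edge traversed by $B$, keep one copy if it is traversed an odd number of times, and two copies otherwise. This preserves connectivity and the parities of degrees. So the resulting multigraph has an Euler trail from the first vertex of $B$ to the last. Insert each look of $B$ at a visit to its vertex.

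The reordered segment has nominal cost at most that of $B$, and it tests every new variable of $B$. It uses only variables of $B$ and possibly that of the first vertex. Each variable is used at most $\Delta$ times: an edge has at most two moves and one look, and a cell has degree at most $2\Delta$ in the multigraph.

The strategy $\sigma$ maintains an imagined history of $\rho_1$. It quits when that history calls for quitting. Otherwise it executes the reordered next segment $B$, omitting looks at variables that it has itself tested.

- If every action succeeds, it appends a successful execution of $B$ to the imagined history.
- If an action fails on a new variable $h$, it retraces its moves to the first vertex of $B$. It then goes to the vertex from which $B$ first tests $h$, along a simple path made of moves that precede this test in $B$. It appends $B$ up to this test, with this test as the only failure.
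- At any other failure it quits.

Until $\sigma$ quits, the variables it has found blocked are exactly those that failed in the imagined history. So $\sigma$ is reduced. The imagined history is always the beginning of a run of $\rho_1$ in some world. Therefore at most $K$ segments are interrupted, and $\sigma$ has at most $K+1$ failures.

An interrupted small segment adds nominal cost at most $3\alpha$ and tested mass at most $\alpha$. So a run of $\sigma$ has nominal cost at most $1+3\eta\le2$ and tested mass at most $2K$. In each segment, $\sigma$ takes at most $6n$ actions and uses each variable at most $3\Delta$ times. Since $3\Delta T_1\cdot2K=U$, all four properties follow.

Let $\mathcal E$ be the event that no segment in the true run of $\rho_1$ has two blocked new variables. Given the history at its beginning, a small segment has two with probability at most $\alpha^2/2$, and a large segment cannot have two. So $\mathcal E$ fails with probability at most $T_1\alpha^2/2=3\eta$.

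On $\mathcal E$, induction on the segments shows that the imagined history is the true run. Then $\sigma$ quits only when $\rho_1$ does, and it pays at most $4\alpha$ more for each failure, or $4\eta$ in total. Outside $\mathcal E$ its loss is at most $9$. The expected excess is at most $4\eta+27\eta$. ■

#### A.1.2 Main theorems

We now construct a *simulator*, which is a history-dependent way of acting in the model that imitates $\sigma$. The difficulty is that the model may declare a variable blocked after $\sigma$ has found it open. Such false alarms need not be rare. We will show that, with high probability, each of them can be bypassed by a very short detour.

**Segments and posts.** Cut $\sigma$ at threshold $\delta$, with weights $c(a)+q(a)$. By (1) and Lemma 5, a run has at most $2(U+2)/\delta+U+1\le T$ segments. Call a variable *light* if $q_h\le\theta$, and *heavy* otherwise.

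Let $B$ be a small segment. Let $\mathrm{Var}(B)$ consist of the variables that control its actions, together with the variable $h$ of its first vertex if there is one and $q_h\le\delta$. This set has mass at most $2\delta$.

Split $B$ into consecutive *pieces*, closing a piece as soon as the sum of $q(a)$ over its actions with light variables exceeds $\theta$. The light variables of a piece have mass at most $2\theta$. The *posts* of $B$ are its first vertex and the last vertices of its pieces. There are at most $\delta/\theta+2\le3\delta/\theta$ of them.

For each vertex $x$ of $B$, fix a piece $P(B,x)$ on which $x$ lies. For each post $y$, fix a simple path $\pi_y$ from the first vertex of $B$ to $y$, made of moves of $B$.

**Copying.** The simulator copies the actions of $\sigma$ and reports the outcomes to $\sigma$. An action is a *repeat* if its variable was already tested in the reported history. A *false alarm* occurs when the variable of the next repeat is in $F$, or when a repeat is executed and fails. At a false alarm, the simulator stops copying the current segment and takes a detour, defined below, to its last vertex. It then reports that the whole segment succeeded.

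**Notes.** The simulator always holds the stamp of its current position and reading. It also holds every heavy variable that it has found open while copying.

While copying a small segment $B$, it tracks a *frontier* $z_y$ for each post $y$. This is the vertex farthest along $\pi_y$ that it has visited since $B$ began. For this frontier it holds up to three notes:

- the stamp of its first visit to $z_y$ during $B$;
- the variable of $z_y$, if $z_y$ is a cell other than the first vertex of $B$;
- the variable of the edge of $\pi_y$ leaving $z_y$, from the moment a look of $B$ at $z_y$ finds it open.

These notes are replaced when the frontier advances. When the copying of $B$ stops, the frontiers are frozen and their notes are kept permanently. Every note is acquired at a moment when the model permits it. The number held is at most
$$1+U/\theta+3T\cdot3\delta/\theta\le M .$$

**Detours.** Suppose that a false alarm on $h$ occurs in the segment $B_j$. Let $B_i$, with $i\le j$, be the segment in which $\sigma$ first tested $h$. If either segment is large, the simulator quits.

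If $i=j$, let $y$ be the last vertex of $B_j$. The simulator jumps to $z_y$ and follows $\pi_y$ to $y$.

If $i<j$, both segments use $h$, so they share a vertex. Let $x$ and $x'$ be the first and the last vertex along $B_j$ that lie on $B_i$. Let $y$ and $y'$ be the posts of $B_i$ that end the pieces $P(B_i,x)$ and $P(B_i,x')$. The simulator proceeds as follows.

1. It jumps to the first vertex of $B_j$.
2. It walks along $B_j$ to the first visit to $x$, along $P(B_i,x)$ to $y$, and backward along $\pi_y$ to $z_y$.
3. It jumps to $z_{y'}$.
4. It walks along $\pi_{y'}$ to $y'$, backward along $P(B_i,x')$ to $x'$, and along $B_j$ from the last visit to $x'$ to the end.

Looks are omitted, and loops are erased from each of the two walks. A jump between identical stamps is omitted. The simulator quits if a move of a detour fails, if a prescribed step is not allowed, or if $\sigma$ quits.

**Coupling.** For each variable $h$, take independent coins $\xi_h(1),\dots,\xi_h(U)$, each blocked with probability $q_h$. When the simulator copies the $r$th action of $\sigma$ controlled by $h$, and the step is risky, its outcome is $\xi_h(r)$. Risky moves on detours use fresh coins. No coin is read twice, and the past determines which coin is read next. So this generates the model's process.

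Let $\omega$ be the world $h\mapsto\xi_h(1)$. Let $Z$ be the set of variables $h$ for which some $\xi_h(r)$ with $r\ge2$ is blocked. Then $Z$ is independent of $\omega$. Call $h$ *marked* if it is in $Z$ or is blocked in $\omega$.

From now on, $B_1,B_2,\dots$ are the segments of the run of $\sigma$ in $\omega$. A light variable is *exceptional* if it controls a large segment of this run. It is also exceptional if, for some small segments $B_i,B_j$ with $i<j$ that share a vertex, and with $x,x'$ as above, one of the following holds:

- it controls an action of $P(B_i,x)$ or of $P(B_i,x')$;
- it is attached to $x$ or to $x'$;
- it controls the move of $B_j$ just before the first visit to $x$, or just after the last visit to $x'$.

Let $\mathcal G$ be the event that all of the following hold.

- **(G1)** For each small segment $B$ of the run, $\mathrm{Var}(B)$ contains at most one marked variable.
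- **(G2)** No exceptional variable is in $Z$.
- **(G3)** At most $U^2/\eta$ actions of the run have their variable in $Z$.

**Lemma 6** *$P(\mathcal G)\ge1-7\eta$.*

**Proof:** Condition on the history of $\sigma$ in $\omega$ at the beginning of a small segment $B$. Each variable of $\mathrm{Var}(B)$ is untested or known to be open. These variables are marked independently, each with probability at most $Uq_h$. So (G1) fails with probability at most $T(2U\delta)^2/2=8\eta^2\le\eta$.

The exceptional variables are determined by $\omega$. Each pair of segments contributes mass at most $8\theta$, so their total mass is at most $T\theta+4T^2\theta\le5T^2\theta$. Hence (G2) fails with probability at most $5UT^2\theta=5\eta$.

Given $\omega$, the expected number of actions counted in (G3) is at most $U\sum_a q(a)\le U^2$. By Markov's inequality, (G3) fails with probability at most $\eta$. ■

**Lemma 7** *Assume $\mathcal G$. Suppose that the reported history agrees with the run of $\sigma$ in $\omega$ up to a false alarm on $h$ in $B_j$, and that $\sigma$ first tested $h$ in $B_i$. Then:*

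- *(a) $h\in Z$, the segments $B_i$ and $B_j$ are small, and all of $B_j$ succeeds in $\omega$;*
- *(b) no move of the detour has its variable in $F$, and each risky move of the detour has its variable in $\mathrm{Var}(B_i)\cup\mathrm{Var}(B_j)$.*

**Proof:** The simulator has not quit, so every variable in $F$ failed during copying and is marked. In particular $h$ is marked. Since $\sigma$ is reduced and uses $h$ again, $h$ is open in $\omega$. Thus $h\in Z$.

The simulator did execute the first test of $h$. Otherwise it would have abandoned $B_i$ at an earlier action, on a marked variable other than $h$, contrary to (G1). If $h$ were heavy, it would have been noted from that test onward and could not have failed. So $h$ is light. By (G2) it is not exceptional, and hence $B_i$ and $B_j$ are small.

By (G1), $h$ is the only marked variable in $\mathrm{Var}(B_i)\cup\mathrm{Var}(B_j)$. In particular, all of $B_i$ and all of $B_j$ succeed in $\omega$. This proves (a).

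We next show that, for each post $y$ of $B_i$, the part of $\pi_y$ between $z_y$ and $y$ can be walked in either direction without using $h$. If $B_i$ was copied to its end, then $z_y=y$ and there is nothing to prove. Otherwise its copying was stopped by a false alarm, necessarily on $h$. This was the first alarm on $h$, so a repeat was executed and failed. Thus $h$ was not noted at that moment.

Suppose that $h$ is attached to an edge or a cell of this part of $\pi_y$. The simulator had tested $h$ successfully in $B_i$, without visiting any vertex of $\pi_y$ beyond $z_y$. This leaves two possibilities.

- The variable $h$ is attached to $z_y$. Then $z_y$ is not the first vertex of $B_i$, since any variable of that vertex was tested before $B_i$.
- The variable $h$ is attached to the edge of $\pi_y$ leaving $z_y$, and its first test was a look at $z_y$.

The vertex $z_y$ was the frontier from its first visit onward. So in both cases $h$ was noted from its first test onward, a contradiction.

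If $i=j$, this shows that the detour avoids $h$. If $i<j$, we must also check its remaining parts.

A move along either piece, in either direction, can use only a variable of that piece or the variable of $x$ or $x'$. None of these is $h$, because $h$ is light and not exceptional.

Since $B_i$ tests $h$, every move controlled by $h$ has an endpoint on $B_i$. In the part of $B_j$ up to the first visit to $x$, only the last move has such an endpoint. In the part after the last visit to $x'$, only the first move has one. Neither move is controlled by $h$, again because $h$ is light and not exceptional.

So the detour avoids $h$. Every variable that it uses is an unmarked member of $\mathrm{Var}(B_i)\cup\mathrm{Var}(B_j)$, and is therefore outside $F$, with one possible exception. The exception is a variable $g$ of the first vertex of $B_i$ with $q_g>\delta$. Its first test was a large segment, which the simulator executed. Since $g$ is heavy, it has been noted ever since. This proves (b). ■

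**Theorem 1** *If a policy $\rho$ finds at most $k$ blocked variables in expectation, then at every scale $D$,*
$$V(X_0)\le E[\min(C_\rho,D)]+6D\,P(C_\rho>D)+150\eta D .$$

**Proof:** We keep the normalization $D=1$. The value $V(X_0)$ is at most the expected cost of the simulator, which we now bound.

The rounding of all copied actions adds at most $Un\gamma=\delta$ to $\gamma\tau$. Each jump of a detour joins two stamps from the copying of a single small segment, so it costs at most $2\delta$. Each of the at most two walks of a detour has length at most $3\delta$ and at most $n$ moves. Hence a detour adds at most $4\delta+6\delta+2n\gamma\le11\delta$ to the cost, and at most the same amount to $\gamma\tau$. The failed repeat that precedes it, if any, costs at most $2\delta$.

Assume $\mathcal G$, and suppose that no move of a detour fails. By Lemma 7 and induction along the run, the reported history is the run of $\sigma$ in $\omega$. By (G3), there are at most $U^2/\eta$ false alarms. Their total cost is at most
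$$13\delta U^2/\eta=13\eta/U\le\eta .$$
Throughout, $\gamma\tau\le2+\delta+\eta\le3$, even if the pending action succeeds, and $|F|\le U+U^2/\eta<M$. Together with Lemma 7(b), this shows that every prescribed step is allowed. So the simulator pays at most the loss of $\sigma$ in $\omega$, plus $\eta$.

Now fix coins $\xi$ for which $\mathcal G$ holds. A simple path uses each variable at most once. By Lemma 7(b), each walk of a detour therefore fails with probability at most $4\delta$. The probability that some detour fails is at most $8\delta U^2/\eta\le\eta$. By Lemma 6, the previous paragraph applies with probability at least $1-8\eta$.

In every case the simulator pays at most $13$. Its successful steps cost at most $3$, because of the clock. The reported history is always the beginning of a run of $\sigma$ in some world, so the failed copied actions cost at most $4$. There is at most one failed move on a detour, costing at most $2\delta\le1$. Quitting costs $5$.

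Thus $V(X_0)$ exceeds the expected loss of $\sigma$ by at most $\eta+13\cdot8\eta=105\eta$. Lemmas 4 and 5 complete the proof, since $10+31+105\le150$. ■

#### A.1.3 Correctness

**Corollary 1** *Let $\kappa(\rho)\le k$. Suppose that a stage of scale $D$ begins with the partial assignment $H$ known, and let $A$ be its real cost. Then*
$$E[A\mid H]+2D\,P(\text{quit}\mid H)\le E[\min(C_\rho,D)\mid H]+6D\,P(C_\rho>D\mid H)+150\eta D .$$

**Proof:** After line 5 of Figure 2, what remains is a navigation problem. Its variables are independent and keep their original probabilities. Run $\rho$ in this problem, supplying the outcomes of the deleted actions from $H$ at no cost. The resulting policy costs at most $C_\rho$ in each world consistent with $H$, and it finds at most $k$ blocked variables in expectation. The bound of Theorem 1 is nondecreasing in the cost of the policy, so Theorem 1 and Lemma 2 give the claim. ■

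### A.2 Main Function

**Theorem 2** *For every navigation problem, integer $k\ge1$ and $\varepsilon\in(0,1]$, the Main function reaches the goal in every world. Its total computation time on every run is*
$$n^{(k\Delta)^{O(1)}2^{O(1/\varepsilon)}}.$$
*Its expected cost, over the world and the random integer $i$, is at most $(1+\varepsilon)E[C_\rho]$ for every policy $\rho$ with $\kappa(\rho)\le k$.*

**Proof:** We first bound the number of stages. Since $w^*$ is finite, some path from the start to the goal uses no variable. After $O(n)$ stages, $D_j$ is at least the total length of all edges. From then on this path fits within the clock limit, and so $V(X_0)\le D_j$.

By Lemma 1, $V$ does not increase as long as steps succeed, whereas quitting requires $V=5D_j$. Thus each later stage that quits has found a new blocked variable. There are $O(n)$ stages in all, and each has at most $2\tau_{\max}$ successful moves. Lemma 3 now gives the time bound.

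To bound the cost, fix $i$ and write $C=C_\rho$. Let $A_j$ be the cost of stage $j$, or $0$ if that stage is not run. Let $Q_j$ be the event that stage $j$ is run and quits, let $Q_0$ be the sure event, and put $p_j=P(Q_j)$. Define $D_0$ by the formula on line 4.

The history before stage $j$ is determined by the values it has revealed, and $150\eta D_j=D_{j-1}$. Averaging Corollary 1 over the histories in $Q_{j-1}$ gives
$$E[A_j]+2D_jp_j\le E[\mathbf 1_{Q_{j-1}}\min(C,D_j)]+6D_jP(C>D_j)+D_{j-1}p_{j-1}.$$
Moreover,
$$\mathbf 1_{Q_{j-1}}\min(C,D_j)\le D_{j-1}\mathbf 1_{Q_{j-1}}+\min(C,D_j)-\min(C,D_{j-1}).$$
Combining the two inequalities,
$$E[A_j]\le2D_{j-1}p_{j-1}-2D_jp_j+E[\min(C,D_j)-\min(C,D_{j-1})]+6D_jP(C>D_j).$$
Both differences telescope, so
$$\sum_{j\ge1}E[A_j]\le2D_0+E[C]+6\,E\Big[\sum_{j\ge1:\,D_j<C}D_j\Big].\tag{2}$$

Now average over $i$. The exponents $Jj-i$ are distinct for distinct pairs $(i,j)$. The numbers of the form $(c_{\min}/J)2^z$, with $z$ an integer, that are smaller than $C$ sum to less than $2C$. So the last term of (2) averages to at most $12E[C]/J$. Also $D_0\le c_{\min}/J\le E[C]/J$. The expected cost is therefore at most $(1+14/J)E[C]\le(1+\varepsilon)E[C]$. ■

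**Corollary 2** *The expected cost of the Main function is at most $(1+\varepsilon)w^*$ in each of the following cases:*

- *(a) some optimal policy finds at most $k$ blocked variables on every run;*
- *(b) some optimal policy tests a set of variables of mass at most $k$ on every run;*
- *(c) the expected number of blocked variables in the whole graph is at most $k$.*

*In particular, for each fixed $k$, the stochastic Canadian Traveller Problem on undirected graphs with independent blockages, finite optimum and $\sum_e q_e\le k$ has a randomized polynomial-time approximation scheme, with the policy computed online.*

**Proof:** In case (a), $\kappa\le k$ is immediate. Given any $H$, the event that a variable outside $H$ is tested is independent of its value. So the expected count in the definition of $\kappa$ equals the expected mass of the tested variables outside $H$. This proves (b), and (c) is a special case of (b).

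The Canadian Traveller Problem is the navigation problem with no cells and with free looks at both endpoints of every uncertain edge. We may then take $\Delta=3$, whatever the degrees are. ■

### A.3 General Problems

We return to the whole class of [1], where moves need not be reversible and a variable may control unrelated actions. Let $\rho^*$ be an optimal policy on belief states. A variable is *live* at a belief state $Y$ reached by $\rho^*$ if it is known to be preferred at $Y$, and $\rho^*$ uses it again with positive probability, at $Y$ or later. Let $\Lambda(Y)$ be the set of live variables.

The no-reuse condition implies that every $\Lambda(Y)$ is empty. Optimality when no preferred outcome needs to be remembered, and the option of remembering a fixed set of variables, are due to Likhachev and Stentz [1, 2]. The next theorem adapts their argument so that the planner chooses what to remember as it goes.

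**Theorem 3** *Suppose that some optimal policy $\rho^*$ of a general problem has at most $m$ live variables at each belief state it reaches, and finds at most $k$ non-preferred variables on each run. Given $k$ and $m$, an optimal policy can be computed in time $n^{O(k+m+1)}$.*

**Proof:** Use planner states $X=(s,F,N,\tau)$. Here $F$ records the non-preferred values found, $N$ is a set of at most $m$ variables known to be preferred, and $\tau$ counts actions.

An action has a single outcome if it has no variable, or if its variable is recorded in $F$ or $N$. Otherwise its variable is drawn from the prior. Denote the single or the preferred outcome by $b$. After this outcome, the notes become a chosen set $N'\subseteq N\cup\{h(a)\}$ of size at most $m$, containing no variable of $F$. Any other outcome is recorded in $F$ and leaves $N$ unchanged.

Put $W(X)=\infty$ if $|F|>k$ or $\tau>n(n+1)$. Otherwise put $W(X)=0$ at the goal, and elsewhere use the optimistic $Q$-value of [1]:
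$$W(X)=\min_{a,N'}\sum_o P(o)\max\big(c_o+W(X^o),\;c_b+W(X^b)\big).\tag{3}$$
Here the outcome $o$ costs $c_o$ and leads to $X^o$. Backward induction on $\tau$ takes the stated time.

Costs are positive, so $\rho^*$ never repeats a belief state, and its runs have at most $n(n+1)$ actions. Suppose that $\rho^*$ reaches $Y$ after $\tau$ actions. Let $s$ be its position and $F$ its non-preferred values. Let $N\supseteq\Lambda(Y)$ consist of at most $m$ variables known to be preferred at $Y$. We show by backward induction that $W(s,F,N,\tau)\le w^*(Y)$, where $w^*(Y)$ is the optimal expected cost from $Y$.

This is clear at the goal. Elsewhere, take $a=\rho^*(Y)$ and $N'=\Lambda(Y^b)\subseteq\Lambda(Y)\cup\{h(a)\}$. If $h(a)$ is known to be preferred, it is live and hence belongs to $N$. So the outcomes of $a$ for the planner are exactly its outcomes at $Y$. For $o\ne b$ we have $\Lambda(Y^o)\subseteq\Lambda(Y)$, so the induction hypothesis applies to every successor. Since preferences are clear,
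$$W(X)\le\sum_oP(o)\max\big(c_o+w^*(Y^o),\,c_b+w^*(Y^b)\big)=\sum_oP(o)\big(c_o+w^*(Y^o)\big)=w^*(Y).$$

Finally, execute the minimizers of (3) from the initial state. If the variable of an action was found preferred and then forgotten, the outcome is $b$, and (3) gives $W(X)\ge c_b+W(X^b)$. In every other case the planner's probabilities are the real ones, and $W(X)\ge E[c_o+W(X^o)]$. So $W$ stays finite, which forces the run to reach the goal. The expected cost is at most the initial value of $W$, and hence at most $w^*$. ■

For general problems, the bound on live variables cannot simply be dropped. We use the reduction from Set Cover that is standard for minimum-label paths (see [12]), and the fact that approximating Set Cover within any constant factor is NP-hard [13].

**Theorem 4** *Unless NP $\subseteq$ BPP, no randomized polynomial-time planner has expected cost $O(w^*)$ on all general problems. This holds even for problems in which no run finds more than one non-preferred variable.*

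**Proof:** Take $m$ sets that cover $\{1,\dots,r\}$, and put $q=1/(4m)$. The states are $0,\dots,r$, with start $0$ and goal $r$. Each set has a variable, which is non-preferred with probability $q$.

For each element $e$ and each set containing it, there is an action at state $e-1$ controlled by the variable of that set. Its preferred outcome leads to $e$ at cost $q/r$. Its other outcome leads to the goal at cost $1$. Every state also has a certain action to the goal, of cost $1/2$. Preferences are clear because $q/r+1/2\le1$, and the first non-preferred outcome ends the run.

A cover of size $t$ gives a policy of expected cost at most $q+qt\le2qt$. Conversely, run any policy with all outcomes preferred.

- If it takes a certain action, it pays at least $1/2\ge qm/2$ in every world. Output all $m$ sets.
- Otherwise, the $t'$ sets it uses form a cover, and its expected cost is at least $1-(1-q)^{t'}\ge qt'/2$. Output these sets.

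In both cases the cover has size at most $2/q$ times the expected cost of the policy. A planner with ratio $\beta$ would therefore produce covers of expected size at most $4\beta$ times the minimum. Markov's inequality and repetition would give a bounded-error constant-factor approximation for Set Cover. ■
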